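# The cost of convexity in robust recovery of multiple subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider data drawn from $K$ subspaces of dimension $d$ and an outlier component. Geometric $l_1$ minimization recovers the subspaces exactly, but it is not convex, and we ask how many parameters a convex substitute must have. For $K\le d+1$ we construct distributions on $K$ orthogonal hyperplanes, with densities within one percent of uniform, whose mixture has the same moments as the uniform distribution on the sphere up to a degree proportional to $K$. We deduce that every convex, geodesically convex or strict-saddle energy, and every adaptive sequence of such energies, needs $\binom{d+K}{K}^{\Omega(1)}$ parameters if it tolerates even an exponentially small fraction of outliers. Statistical query algorithms obey the same bound with no outliers. In high dimension, an outlier fraction $K^{-2}$ raises the exponent of $d$ to $K^2$, up to logarithms, and a sequence of convex energies attains this exponent. For unrestricted inlier distributions on hyperplanes, generalized PCA has the fewest possible parameters up to a factor of two.

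## 1. Introduction

Hybrid linear modeling describes data by a union of $K$ linear subspaces of dimension $d$ in $\mathbb R^D$. A natural way to fit such a model to a distribution $\mu$ is to minimize

$$\int \operatorname{dist}^p(x,L_1\cup\dots\cup L_K)\,d\mu(x). \tag{1}$$

Lerman and Zhang [1] proved that for $0<p\le1$ the minimizer consists exactly of the underlying subspaces, provided that the inliers are approximately spherically symmetric and the outliers are few. They left open how to find this minimizer. They observed that a convex function of $K$ interchangeable subspace variables cannot replace (1), and they asked about local minima and about guarantees for iterative heuristics [1, Sections 5.1, 5.5 and 5.8].

Their obstruction to convexity depends on the parametrization. Generalized PCA (GPCA) [2] encodes $K$ hyperplanes of $\mathbb R^{d+1}$ by the product of their linear forms. Without outliers, finding this product is a linear problem in

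$$N=\binom{d+K}{K}$$

unknowns. The question is therefore one of size. Is there a convex energy, or an energy without bad local minima, that recovers the subspaces with far fewer than $N$ parameters?

We show that there is none, whatever the loss and the parametrization. The obstruction is present for mutually orthogonal hyperplanes with almost uniform inliers and no noise, where minimizing (1) with $p=1$ succeeds. We also show that a small fraction of outliers makes the problem much more expensive than GPCA.

### 1.1. Background and related work

A single subspace can be recovered robustly by convex [3] and geodesically convex [4] energies with $O(D^2)$ parameters. For several subspaces, the guarantees for sparse subspace clustering [5] require small affinities, which excludes hyperplanes.

Methods much faster than GPCA exist when the inliers are exactly Gaussian. Separated hyperplanes can be learned in time quasi-polynomial in $K$ [6]. Arbitrary subspaces with comparable weights can be clustered in time $D^{O(1)}f(K)$, even with outliers [7]. Our results show that, for the methods considered here, a one percent change of the inlier densities rules out both bounds. List-decodable subspace recovery [8, 9] applies more widely, at a cost of $D^{\operatorname{poly}(K)}$.

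Known lower bounds include conditional worst-case hardness for one subspace [10], and statistical query bounds for Gaussian mixtures with different means [11] and for regression with a majority of outliers [12]. We know of no earlier bound exponential in $K$ for almost uniform inliers with few or no outliers.

We use several earlier ideas:

- Matching moments leads to statistical query bounds [11].
- Such bounds constrain convex programs that have a gap in their optimal value [13].
- Subgradient conditions bound the dimension of convex surrogates [14, 15].
- Chebyshev's growth bound controls the inverse heat semigroup on polynomials [16].
- Our upper bound uses polynomial bump functions as in [17] and reweighting as in [18].

The main new ingredient is Proposition 2.3, an $L^1$ inequality for the restrictions of a polynomial to the coordinate hyperplanes.

### 1.2. Basic conventions and notation

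We write $\mu(g)=\int g\,d\mu$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. For $d$-subspaces $L,L'$ with projections $P_L,P_{L'}$ and principal angles $\theta_a$, we use the metric

$$\rho(L,L')=\frac{\|P_L-P_{L'}\|_F}{\sqrt2}=\Big(\sum_a\sin^2\theta_a\Big)^{1/2}\ge\|P_L-P_{L'}\|_{\rm op}.$$

We assume $D>d$ and regard $\mathbb R^{d+1}$ as a subspace of $\mathbb R^D$. Its coordinate hyperplanes are $H_i=\{x\in\mathbb R^{d+1}:x_i=0\}$. The uniform distributions on the unit spheres of $\mathbb R^{d+1}$ and of $L$ are $\sigma$ and $\sigma_L$. Standard Gaussian measures are denoted by $\gamma$ and $\gamma_L$, and $\|\cdot\|_q$ is the $L^q(\gamma)$ norm unless stated otherwise. The matrix $R$ is Haar distributed in $O(d+1)$, and $\nu_R$ is the image of a measure $\nu$ under $R$.

### 1.3. Setting of this paper

The data lie on the unit sphere of $\mathbb R^D$. For $0<\eta\le1/2$ and $\alpha\ge0$, let $\mathcal M(\eta,\alpha)$ consist of the mixtures

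$$\mu=\alpha_0\mu_0+\sum_{i=1}^K\alpha_i\mu_i,\qquad \alpha_0\le\alpha,\quad \alpha_i\ge\frac{1-\eta}{K},\quad \mu_i\le(1+\eta)\sigma_{L_i^*}\quad(i\ge1). \tag{2}$$

Here $L_1^*,\dots,L_K^*$ are distinct $d$-subspaces, and the outlier distribution $\mu_0$ is arbitrary. For $0<\Delta\le1$, we call $\mu$ *$\Delta$-separated* if $\rho(L_i^*,L_j^*)\ge\Delta$ for $i\ne j$. The subspaces $RH_1,\dots,RH_K$ are $1$-separated.

The argument of [1] shows that minimizing (1) with $p=1$ recovers the subspaces of every $\Delta$-separated $\mu$ in (2) with $\alpha_0<\Delta/(160K^2\sqrt d)$. We recall it in Section A.4.

### 1.4. Statistical problems of this paper

We study recovery in expectation, as in [1, Section 1.4]. An *energy* is a function $u\mapsto\mu(h(\cdot,u))$ on a parameter set $U$. For each $u$, the loss $h(\cdot,u)$ is a bounded Borel function, with no prescribed bound. We allow two kinds.

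- A *convex energy* has $U\subseteq\mathbb R^m$ convex and each $h(x,\cdot)$ convex on $\mathbb R^m$. Alternatively, $U$ is a complete connected Riemannian manifold of dimension $m$ and each $h(x,\cdot)$ is geodesically convex. Its *solutions* are its minimizers, and its *size* is $m$.
- A *smooth energy* has $U$ a manifold of dimension $m$ without boundary. Each $h(x,\cdot)$ is $C^2$, with derivatives bounded uniformly in $x$ and locally in $u$. Its *solutions* are the points with zero gradient and positive semidefinite Hessian, and its *size* is $m(m+3)/2$.

We assume that an energy has a solution for every $\mu$.

A *procedure* solves a finite sequence of energies, each chosen as an arbitrary function of the earlier solutions. It outputs $K$ subspaces as an arbitrary function of all the solutions. A *run on $\mu$* is a possible sequence of solutions. The *size* of the procedure is the largest total size along a run. It *recovers* $\mu$ if every run on $\mu$ outputs the underlying subspaces. A single smooth energy that recovers $\mu$ is thus a strict-saddle formulation.

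An exact expectation $\mu(g)$ has size one, since it minimizes $\mu((u-g)^2)$. Hence $K$-subspaces, EM, reweighted least squares and subgradient descent on (1) are procedures, with size polynomial in $K$ and $D$ per iteration.

We also consider *statistical query (SQ) algorithms of size $m$*. These adaptively choose at most $m$ Borel functions $g$ with $|g|\le1$, and receive each $\mu(g)$ up to an error $1/m$. A run is any admissible sequence of answers.

A procedure or SQ algorithm *misses* a family of distributions if it has one run, independent of $R$, for which the following holds with probability at least $0.9$. It is a run on some member of the family with underlying subspaces $RH_1,\dots,RH_K$, and every subspace that it outputs is at distance at least $1/2$ from every $RH_i$. For randomized methods, our results apply to each value of the random seed.

### 1.5. Main theory

The first theorem says that low moments cannot see $K$ orthogonal hyperplanes.

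**Theorem 1.1.** *Let $0<\eta\le1/2$ and $K\le d+1$, and let $t$ be even with $2\le t\le c\eta^2K$. There are distributions $\nu$ of each of the following forms such that $\nu(\varphi)=\sigma(\varphi)$ for every polynomial $\varphi$ of degree at most $t$.*

*(a) $\nu=K^{-1}\sum_{i=1}^K\nu_i$, where $\nu_i$ is a probability measure with $(1-\eta)\sigma_{H_i}\le\nu_i\le(1+\eta)\sigma_{H_i}$.*

*(b) $\nu=\alpha_0\mu_0+(1-\alpha_0)K^{-1}\sum_{i=1}^K\sigma_{H_i}$, where $\alpha_0\le\eta$ and $\sigma/3\le\mu_0\le3\sigma$.*

In (a) there are no outliers, and the order $K$ is optimal because $\nu(x_1^2\cdots x_K^2)=0$. In (b) the inliers are exactly spherically symmetric.

**Theorem 1.2.** *Let $0<\eta\le1/2$ and $C\eta^{-2}\le K\le d+1$, and put*

$$B=\Big(\frac{d}{\eta^2K}\Big)^{c\eta^2K}.$$

*Every procedure of size at most $B$ misses $\mathcal M(\eta,1/B)$. Moreover, there is a distribution of each form in Theorem 1.1 whose rotations are missed by every SQ algorithm of size at most $B$.*

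For fixed $\eta$, the number $B$ is at least a fixed positive power of $N$. The constants can be chosen so that $B\ge d^4$. Thus $l_1$ minimization recovers the distributions on which the procedures fail.

With more outliers the exponent is essentially squared.

**Theorem 1.3.** *(a) For $0<\eta\le1/2$ and $a\ge2$ there is $c'=c'(\eta,a)>0$ with the following property. If $K\ge1/c'$ and $d\ge K^4$, then every procedure and every SQ algorithm of size at most $d^{\,c'K^2/\log^2K}$ misses $\mathcal M(\eta,K^{-a})$.*

*(b) For all $D,d,K$ and $\Delta$, there is a procedure of size at most $D^{CK^2}\log(2/\Delta)$, made of convex energies, that recovers every $\Delta$-separated distribution in $\mathcal M(1/2,c/K)$.*

The outlier fraction in (b) is optimal up to the constant, since a fraction $1/(K+1)$ can imitate an additional subspace.

Finally, we drop the uniformity of the inliers. Call $\mu=\sum_{i=1}^K\alpha_i\mu_i$ *nondegenerate* on $K$ distinct hyperplanes if each $\alpha_i>0$, each $\mu_i$ is supported on the $i$th hyperplane, and no nonzero form of degree $K$ on that hyperplane vanishes $\mu_i$-almost everywhere.

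**Theorem 1.4.** *Let $D=d+1$ and $K\ge1$. Consider procedures that, for almost every choice of $K$ hyperplanes, recover all nondegenerate distributions on them. Every such procedure has size at least $(N-1)/2$. There is one that consists of a single convex energy of size $N-1$.*

### 1.6. Structure of the paper

Sections 2–5 contain the proofs of Theorems 1.1–1.4, in that order. Section 6 describes implications, limitations and open questions. The Appendix proves three auxiliary lemmata and recalls the argument for $l_1$ recovery.

## 2. Proof of Theorem 1.1

### 2.1. Preliminaries

Let $\chi_0,\chi_1,\dots$ be the Hermite functions. They are orthonormal in $L^2(\mathbb R,dy)$, and $\chi_a(y)e^{y^2/2}$ is a polynomial of degree $a$. For integers $s\ge1$, define the even function

$$k_s(y)=\sqrt{2\pi}\sum_{a<s}\chi_a(0)\chi_a(y).$$

It satisfies

$$\gamma(pk_s)=p(0)\ \text{ if }\deg p<s,\qquad \|k_s\|_\infty\le C\sqrt s,\qquad \int k_s^2\,dy\le C\sqrt s. \tag{3}$$

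The identity follows by expanding $p(y)e^{-y^2/2}$ in the $\chi_a$. Mehler's formula gives $\sum_a\tau^a\chi_a(y)^2\le(\pi(1-\tau^2))^{-1/2}$. Taking $\tau=e^{-1/s}$ yields $\sum_{a<s}\chi_a(y)^2\le C\sqrt s$, which implies both bounds.

We work with Gaussian measures and then pass to the sphere. Suppose that a positive measure $\tilde\nu$ on $\mathbb R^{d+1}$ is invariant under $x\mapsto-x$ and agrees with $\gamma$ on polynomials of degree at most $t$, where $t$ is even. Define

$$\nu(g)=\tilde\nu\big(W(x)\,g(x/|x|)\big),\qquad W(x)=\frac{|x|^t}{\gamma(|x|^t)}. \tag{4}$$

Then $\nu$ agrees with $\sigma$ up to degree $t$. Indeed, monomials of odd degree have integral zero. For a monomial $g$ of even degree at most $t$, the integrand in (4) is a polynomial of degree $t$.

### 2.2. Auxiliary lemmata

Both lemmata are proved in the Appendix.

**Lemma 2.1.** *Let $\Phi$ be a complex multilinear polynomial of degree at most $r$ in $n$ variables, and let $\varepsilon$ be uniform on $\{\pm1\}^n$. For every $z\in\mathbb C$,*

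$$|\Phi(z,\dots,z)|\le e^{5|z|\sqrt{rn}}\,\mathbb E|\Phi(\varepsilon)|.$$

**Lemma 2.2.** *Let $\varphi$ be a polynomial of degree at most $t$ on $\mathbb R^n$, let $w:\mathbb R\to[0,1]$ be measurable, and let $0<\ell\le1/2$. Then*

$$\gamma\Big(|\varphi|\prod_{j=1}^n\big(1+2w(y_j)\big)\Big)\le\exp\big(2t\ell+2n\ell^{-1/2}\|w\|_{L^2(dy)}\big)\,\|\varphi\|_1.$$

### 2.3. Restrictions to the coordinate hyperplanes

For $S\subseteq\{1,\dots,n\}$, let $\Delta_S\varphi$ be the integral of $\varphi$ against $\delta_0-\gamma$ in each variable of $S$ and against $\gamma$ in each other variable.

**Proposition 2.3.** *Let $1\le t\le n$, and let $\varphi$ be a real polynomial of degree at most $t$ on $\mathbb R^n$. For every $z\in\mathbb C$,*

$$\Big|\sum_Sz^{|S|}\Delta_S\varphi\Big|\le e^{C|z|\sqrt{tn}}\,\|\varphi\|_1. \tag{5}$$

The $L^1$ norm is what will give bounded densities. The idea is to split $\delta_0-\gamma$ into scales. The piece at scale $s$ has height $\sqrt s$, but a monomial can interact with it in at most $t/s$ variables.

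*Proof.* Assume that $\|\varphi\|_1=1$ and $z\neq0$.

*Step 1: Scales.* Let $s$ run over the powers of two in $[1,t]$. Put $\xi_1=k_2-1$, and $\xi_s=k_{2s}-k_s$ for $s\ge2$. By (3), $\xi_s$ is orthogonal in $L^2(\gamma)$ to the polynomials of degree less than $s$. Also, $\sum_s\gamma(p\xi_s)=p(0)-\gamma(p)$ when $\deg p\le t$. The sum in (5) is therefore $G(z,\dots,z)$, where

$$G\big((z_s)_s\big)=\gamma\Big(\varphi\prod_{j=1}^n\Big(1+\sum_sz_s\xi_s(y_j)\Big)\Big).$$

A monomial of degree at most $t$ has degree at least $s$ in at most $t/s$ variables. This gives the following fact.

$(\ast)$ The polynomial $\varphi$ is orthogonal to every product $\prod_jg_j(y_j)$ of bounded functions in which more than $t/s$ factors equal $\xi_s$.

In particular, $G$ has degree at most $t/s$ in $z_s$.

*Step 2: Reduction to the discrete cube.* Put $M_s=C_1s^{1/2+1/24}$, with $C_1$ so large that $\sum_s\|\xi_s\|_\infty/M_s\le1$. Draw $y\sim\gamma$. Independently for each $j$, give $j$ the mark $(s,+)$ or $(s,-)$ with probability $\xi_s^+(y_j)/M_s$ or $\xi_s^-(y_j)/M_s$, and otherwise leave it unmarked. Here $\xi_s^\pm$ are the positive and negative parts. Let $A_s$ be the set of indices marked at scale $s$, and let $\varepsilon_j$ be their signs. Averaging over the marks shows that

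$$G=\mathbb E\Big[\varphi(y)\prod_s\prod_{j\in A_s}(1+z_sM_s\varepsilon_j)\Big].$$

Condition on $A=(A_s)_s$. Since $\gamma(\xi_s)=0$, the signs are independent and uniform. Given also the signs, the $y_j$ are independent. For $j\in A_s$, the density of $y_j$ with respect to $\gamma$ is $(|\xi_s|+\varepsilon_j\xi_s)/\gamma(|\xi_s|)$. By $(\ast)$, the multilinear polynomial $\Phi_A(\varepsilon)=\mathbb E[\varphi(y)\mid A,\varepsilon]$ has degree at most $t/s$ in the variables of $A_s$.

The conditional expectation, given $A$, of the integrand above is the value of $\Phi_A$ when the variables of each $A_s$ are set to $z_sM_s$. Applying Lemma 2.1 to one block after another gives

$$|G|\le\mathbb E\Big[|\varphi(y)|\exp\Big(5C_1\sum_s|z_s|\,s^{1/24}\sqrt{t|A_s|}\Big)\Big]. \tag{6}$$

*Step 3: Fine marks are rare.* We claim that

$$\mathbb E\big[|\varphi(y)|\,e^{|A_s|}\big]\le\exp(Cns^{-1/6}). \tag{7}$$

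For $s\le64$ this follows from $|A_s|\le n$. For $s>64$, put $w=|\xi_s|/M_s$. Then $\mathbb E[e^{|A_s|}\mid y]\le\prod_j(1+2w(y_j))$, and $\|w\|_{L^2(dy)}\le Cs^{-1/4}$ by (3). Lemma 2.2 with $\ell=s^{-1/6}$ gives (7), since $t\le n$.

*Step 4: Summation over the scales.* Use $\sqrt{|A_s|}\le(|A_s|+b^2)/b$ with $b=\sqrt n\,s^{-1/12}$. The exponent in (6) is then at most

$$\sum_s\lambda_s\big(|A_s|+ns^{-1/6}\big),\qquad\lambda_s=5C_1|z_s|\,s^{1/8}\sqrt{t/n}.$$

Suppose that $|z_s|\le r_s:=\min\{|z|,c_1s^{-1/2}\}$, with $c_1$ so small that $\sum_s\lambda_s\le1$. Apply Hölder's inequality for the probability measure $|\varphi(y)|\,d\mathbb P$, together with (7). This gives

$$|G|\le\exp\Big(C\sum_s\lambda_sns^{-1/6}\Big)\le\exp\Big(C|z|\sqrt{tn}\sum_ss^{-1/24}\Big)\le e^{C|z|\sqrt{tn}}.$$

Finally, $G$ has degree at most $t/s$ in $z_s$. By the maximum principle, enlarging the radii from $r_s$ to $|z|$ multiplies the maximum of $|G|$ by at most

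$$\prod_s(|z|/r_s)^{t/s}\le\exp\Big(\frac{|z|t}{c_1}\sum_ss^{-1/2}\Big)\le e^{C|z|\sqrt{tn}}.\qquad\square$$

### 2.4. Conclusion of Theorem 1.1

Apply Cauchy's estimate to (5) on the circle $|z|=r/(C\sqrt{tn})$, and use $\binom nr\ge(n/r)^r$. For $n\in\{K-1,K\}$, $1\le r\le n$ and $t\le c\eta^2K$, we obtain

$$\binom nr^{-1}\Big|\sum_{|S|=r}\Delta_S\varphi\Big|\le\big(eC\sqrt{t/n}\big)^r\|\varphi\|_1\le(\eta/4)^r\|\varphi\|_1. \tag{8}$$

*Part (a).* On polynomials of degree at most $t$ in $K-1$ variables, define

$$\Lambda\varphi=\sum_S(-1)^{|S|}\binom{K-1}{|S|}^{-1}\Delta_S\varphi.$$

By (8), $|\Lambda\varphi-\gamma(\varphi)|\le(\eta/3)\|\varphi\|_1$. The Hahn–Banach theorem gives a Borel function $f$ with $|f-1|\le\eta/3$ and $\Lambda\varphi=\gamma(f\varphi)$. We may take $f$ even, since $\Lambda$ is invariant under $y\mapsto-y$. Set

$$\tilde\nu=\frac1K\sum_{i=1}^Kf\big((x_j)_{j\le K,\,j\ne i}\big)\,\gamma_{H_i}.$$

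We check that $\tilde\nu(\varphi)=\gamma(\varphi)$ when $\deg\varphi\le t$. After integrating out the other variables, we may assume that $\varphi$ depends on $x_1,\dots,x_K$. For $i\notin S$ we have $\Delta_S(\varphi|_{x_i=0})=\Delta_S\varphi+\Delta_{S\cup\{i\}}\varphi$. If $|S|=r$ with $1\le r<K$, the coefficient of $\Delta_S\varphi$ in $K\tilde\nu(\varphi)$ is therefore

$$(-1)^r(K-r)\binom{K-1}{r}^{-1}+(-1)^{r-1}r\binom{K-1}{r-1}^{-1}=0.$$

For $r=K$ we have $\Delta_S\varphi=0$, because $t<K$. The remaining term is $K\Delta_\emptyset\varphi=K\gamma(\varphi)$.

Now apply (4). By symmetry, each of the $K$ components has mass $1/K$. Its density with respect to $\sigma_{H_i}$ is a constant times a radial average of $f$. After normalization, this density lies in $[1-\eta,1+\eta]$.

*Part (b).* Use (8) with $n=K$ and $r=1$. It gives an even function $g$ with $|g|\le\eta/4$ such that $K^{-1}\sum_i\gamma_{H_i}$ agrees with $(1+g)\gamma$ up to degree $t$. Hence

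$$\tilde\nu=(1-\eta/2)K^{-1}\sum_i\gamma_{H_i}+\big(\eta/2-(1-\eta/2)g\big)\gamma$$

agrees with $\gamma$ up to degree $t$. The density of the last term lies in $[\eta/4,3\eta/4]$. Applying (4) preserves these bounds and completes the proof. $\square$

## 3. Proof of Theorem 1.2

### 3.1. Reduction of a procedure to linear equations

**Lemma 3.1.** *Fix a run on a distribution $\nu$ of a procedure of size $m$. There is a bounded Borel map $\psi$ into $\mathbb R^m$ with $\nu(\psi)=0$ such that the same run is a run on every distribution $\mu$ with $\mu(\psi)=0$.*

*Proof.* It suffices to treat one energy with solution $u$, and then to concatenate the maps along the run. For a smooth energy, let $\psi$ list the first and second derivatives of $h(x,\cdot)$ at $u$ in a chart, centered under $\nu$.

For a convex energy, let $p(x,v)$ be the directional derivative of $h(x,\cdot)$ at $u$. It is sublinear in $v$, and

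$$h(x,u)-h(x,u-v)\le p(x,v)\le h(x,u+v)-h(x,u).$$

On a manifold, $u+v$ means $\exp_uv$. Since $u$ is a minimizer, $\nu(p(\cdot,v))\ge0$ on the convex cone of feasible directions. By the Hahn–Banach theorem, there is a vector $b$ such that $\langle b,v\rangle\le\nu(p(\cdot,v))$ for all $v$ and $\langle b,v\rangle\ge0$ on this cone.

Strassen's theorem [19, Theorem 1] states that a linear functional dominated by an integral of sublinear functionals with integrable norms is an integral of linear functionals dominated by them. Thus $b=\nu(g)$ for a Borel map $g$ with $\langle g(x),v\rangle\le p(x,v)$. After modification on a null set this holds for all $x$ and $v$, so $g$ is bounded. Put $\psi=g-b$. If $\mu(\psi)=0$ and $u+v\in U$, then

$$\mu(h(\cdot,u+v))\ge\mu(h(\cdot,u))+\langle b,v\rangle\ge\mu(h(\cdot,u)).\qquad\square$$

### 3.2. Random rotations

In Sections 3.2 and 3.3, $\nu$ is a distribution on the unit sphere of $\mathbb R^{d+1}$ that agrees with $\sigma$ up to degree $t$. We assume that, for continuous $g$,

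$$|\nu(g)|\le C\big(\|g\|_{L^2(\sigma)}+\max_i\|g\|_{L^2(\sigma_{H_i})}\big). \tag{9}$$

Both distributions of Theorem 1.1 satisfy (9). We also assume that $t_0\le t\le d/10$ for a large absolute constant $t_0$, and we put $B_t=(d/t)^{t/24}$. Then $B_t\ge d^4$.

**Lemma 3.2.** *For every bounded Borel function $g$,*

$$\mathbb E|\nu_R(g)-\sigma(g)|^2\le B_t^{-12}\,\sigma(g^2).$$

*Proof.* Since $\mathbb E|\nu_R(g)|^2\le\sigma(g^2)$, it suffices by approximation to treat polynomials. Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$. Let $g_j$ be the component of $g$ in $\mathcal H_j$, and let $n_j$ be the norm of the functional $\nu$ on $\mathcal H_j$. Schur orthogonality gives

$$\mathbb E|\nu_R(g)-\sigma(g)|^2=\sum_{j>t}\frac{n_j^2}{\dim\mathcal H_j}\,\sigma(g_j^2).$$

The distributional Laplacian of $|x_1|$ on the sphere is $-d|x_1|+\kappa\sigma_{H_1}$. Testing it against $1$ gives $\kappa=d\,\sigma(|x_1|)\ge c\sqrt d$. Testing it against $Y^2$, where $Y\in\mathcal H_j$ has norm one, gives

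$$\kappa\,\sigma_{H_1}(Y^2)\le d+2\|\nabla Y\|_{L^2(\sigma)}=d+2\sqrt{j(j+d-1)}\le3dj.$$

By (9), $n_j^2\le Cj\sqrt d$. Moreover, $\dim\mathcal H_j\ge\binom{d+j-1}{j}$, and $j/\binom{d+j-1}{j}$ is nonincreasing in $j$ for $d\ge3$. Each ratio in the sum is therefore at most $Ct\sqrt d\,(t/d)^t\le(t/d)^{t/2}$. $\square$

### 3.3. Exact solution of the equations

Lemma 3.2 solves the equations of Lemma 3.1 approximately. A few outliers make the solution exact, however badly the equations are conditioned.

**Proposition 3.3.** *Let $\psi$ be a bounded Borel map into $\mathbb R^m$ with $\sigma(\psi)=0$ and $m\le B_t$. There is a Borel set $A$ for which the following holds with probability at least $1-1/B_t$. We have $\nu_R(A)\le2B_t^{-2}$, and there is a positive measure $\omega$ of mass at most $5B_t^{-2}$ such that*

$$(\nu_R|_{A^c}+\omega)(\psi)=0.$$

*Proof.* Take an Auerbach basis $(\varphi_j)$ of the span in $L^1(\sigma)$ of the coordinates of $\psi$. Thus $\sigma(|\varphi_j|)=1$, and there are functions $g_j$ with $|g_j|\le1$ and $\sigma(\varphi_ig_j)=\delta_{ij}$. Let $A=\{\sum_j|\varphi_j|>B_t^4\}$, enlarged by a null set so that $\psi$ is a fixed linear combination of the $\varphi_j$ on $A^c$. Then $\mathbb E\nu_R(A)=\sigma(A)\le B_t^{-3}$.

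Put $e_j=(\nu_R-\sigma)(\varphi_j1_{A^c})$ and $E=\sum_j|e_j|$. Since $\sigma(\varphi_j^21_{A^c})\le B_t^4$, Lemma 3.2 gives $\mathbb EE\le B_t^{-3}$. By Markov's inequality, $E+\nu_R(A)\le2B_t^{-2}$ with probability at least $1-1/B_t$. On this event, the measure

$$\omega=\Big(1_A+E-\sum_je_jg_j\Big)\sigma$$

is positive and has mass at most $5B_t^{-2}$. Since $\sigma(\varphi_j)=0$,

$$(\nu_R|_{A^c}+\omega)(\varphi_j)=\sigma(\varphi_j1_{A^c})+e_j+\sigma(\varphi_j1_A)-e_j=0.\qquad\square$$

### 3.4. Conclusion of Theorem 1.2

Apply Theorem 1.1 with $\eta/2$ in place of $\eta$ and with the largest admissible $t$. For suitable constants, $t_0\le t\le d/10$ and $B_t\ge B$.

Given a procedure, take a run on $\sigma$ and the map $\psi$ of Lemma 3.1. Apply Proposition 3.3 to the distribution $\nu$ of part (a), and let $\mu$ be the normalization of $\nu_R|_{A^c}+\omega$. Each inlier component loses a fraction at most $2KB_t^{-2}$ of its mass. This is at most $\eta/100$, because $B_t\ge d^4$ and $\eta\ge K^{-1/2}$. Hence $\mu\in\mathcal M(\eta,1/B)$, and the chosen run is a run on $\mu$.

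Given an SQ algorithm, answer each query $g$ by $\sigma(g)$. By Lemma 3.2 and Chebyshev's inequality, all these answers are admissible for $\nu_R$ with probability at least $1-B_t^{-9}$. This applies to both forms of $\nu$.

In either case the output $\hat L_1,\dots,\hat L_K$ does not depend on $R$. Choose unit vectors $v_j\in\mathbb R^{d+1}$ orthogonal to $\hat L_j$, and let $b_i$ be the $i$th column of $R$. Then

$$\rho(\hat L_j,RH_i)\ge|P_{RH_i}v_j|=(1-\langle v_j,b_i\rangle^2)^{1/2}.$$

By concentration on the sphere, all these distances are at least $1/2$, except with probability at most $2K^2e^{-3d/8}$. $\square$

## 4. Proof of Theorem 1.3

### 4.1. The lower bound

Let $t$ be the largest even integer at most $(c_2K/\log K)^2$, where $c_2=c_2(\eta,a)$ is small. Then $t\le\sqrt d$. Put $k=k_{t+1}$, so that $\gamma(k)=1$. By (3), we can choose $\theta_0=c/\sqrt t$ with $\theta_0\|k\|_\infty\le1$ and $\theta_0\gamma(k^2)\le1$. Define the nonnegative even functions

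$$f_0=\prod_{j=1}^K\big(1-\theta_0k(x_j)\big),\qquad f_i=K\int_0^{\theta_0}\prod_{j\le K,\,j\ne i}\big(1-\theta k(x_j)\big)\,d\theta.$$

The fundamental theorem of calculus gives $f_0+K^{-1}\sum_{i=1}^Kk(x_i)f_i=1$. The function $f_i$ does not depend on $x_i$. By (3), the measure

$$\tilde\nu=f_0\gamma+\frac1K\sum_{i=1}^Kf_i\gamma_{H_i}$$

therefore agrees with $\gamma$ up to degree $t$. Let $\nu$ be given by (4).

For $0\le\theta\le\theta_0$ we have $\gamma((1-\theta k)^2)\le1-\theta$. Consequently $\|f_0\|_2\le e^{-\theta_0K/2}$ and $\|f_i\|_2\le2$. The weight in (4) satisfies

$$\gamma_{H_i}(W^4)\le\gamma(W^4)\le\Big(1+\frac{4t}{d+1}\Big)^{2t}\le e^8.$$

The Cauchy–Schwarz inequality and the independence of $|x|$ and $x/|x|$ now give (9).

Since $1-u\le e^{-u}$, we have $f_i\le K/\sum_{j\ne i}k(x_j)$ whenever the denominator is positive. Bernstein's inequality gives, for large $K$,

$$\gamma(f_i>1+\eta/4)\le\exp(-c\eta^2K/\sqrt t).$$

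Regard $K^{-1}\min\{f_i,1+\eta/4\}\gamma_{H_i}$ as the $i$th inlier component and the rest of $\tilde\nu$ as outliers. By Hölder's inequality, the outlier mass of $\nu$ is

$$\alpha_0\le C\exp(-c\eta^2K/\sqrt t)\le K^{-a}/2.$$

Each inlier component of $\nu$ has mass $(1-\alpha_0)/K$. It is at most $K^{-1}(1+\eta/4)\sigma_{H_i}$, because $\gamma_{H_i}(W)\le1$. Thus $\nu\in\mathcal M(\eta/2,K^{-a}/2)$ for large $K$.

The argument of Section 3.4 now applies with $B_t\ge d^{t/48}$. The masses deleted and added there are $O(B_t^{-2})$, so the resulting distributions lie in $\mathcal M(\eta,K^{-a})$. This proves (a).

### 4.2. The upper bound

The following lemma is proved in the Appendix.

**Lemma 4.1.** *Let $x$ be uniform on the unit sphere of $\mathbb R^d$. Let $Y=(d\sum_aw_ax_a^2)^{1/2}$, where $w_a\ge0$ and $\sum_aw_a=1$. Then $\mathbb EY^2=1$, $\mathbb EY^{2n}\le(2n)^n$ for integers $n\ge1$, and $\mathbb P(Y\le s)\le5s$ for $s>0$.*

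In principal coordinates, a point $x\sim\sigma_{L^*}$ satisfies

$$\operatorname{dist}(x,L)=\rho(L,L^*)\,Y/\sqrt d \tag{10}$$

for such a $Y$. We use $\mu_i\le2\sigma_{L_i^*}$, $\alpha_i\ge1/(2K)$ and $\alpha_0\le c_3/K$, where $c_3$ is a small absolute constant. A list of subspaces is an *$r$-cover* if every $L_i^*$ is within distance $r$ of a member.

#### 4.2.1. Refining a cover

We turn an $r$-cover into an $(r/4)$-cover that is at most $64K$ times longer. Let $n$ be an odd integer of order $K^2$, with a large implied constant. Let $T_n$ be the Chebyshev polynomial, put $b=8\sqrt n$, and set

$$Q(y)=\Big(\frac{T_n(y/b)}{ny/b}\Big)^2,\qquad q(x,L)=Q\big(\sqrt d\operatorname{dist}(x,L)/r\big).$$

Then $Q(0)=1$ and $0\le Q(y)\le\min\{1,64/(ny^2)\}+(2y/b)^{2n}$. Lemma 4.1 implies $\mathbb E\min\{1,s^2/Y^2\}\le10s$. If $\rho(L,L^*)\le2r$, it follows from (10) that

$$\sigma_{L^*}(q(\cdot,L))\le2,\qquad\sigma_{L^*}(q(\cdot,L))\le\frac{640}{\sqrt n}+2^{-n}\le\frac1{32K}\ \text{ if }\rho(L,L^*)\ge r/8. \tag{11}$$

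Let $\Omega$ be the closed ball of radius $r$ about a member of the cover. Over positive measures $\pi$ on $\Omega$ of mass at most $8K$, minimize

$$\mu\Big(\Big(1-\int q(\cdot,L)\,d\pi(L)\Big)_+\Big)+\frac{\pi(\Omega)}{4K}. \tag{12}$$

The function $q(x,L)$ is a polynomial of degree less than $n$ in the entries of $P_L$. So (12) is a convex energy in at most $D^{2n}$ moments of $\pi$, which range over a compact convex set.

Let $\pi$ represent a solution. Comparison with zero gives $\pi(\Omega)\le4K$. Suppose that $L_i^*\in\Omega$. Adding a unit atom at $L_i^*$ costs $1/(4K)$, removes the hinge loss on $\mu_i$, and increases it nowhere. Hence the mean hinge loss under $\mu_i$ is at most $1/2$, and

$$\int\sigma_{L_i^*}(q(\cdot,L))\,d\pi(L)\ge1/4.$$

By (11), the closed ball of radius $r/8$ about $L_i^*$ has $\pi$-mass at least $1/16$.

Among all subspaces with this last property, choose a maximal family with mutual distances greater than $r/4$. It has at most $64K$ members, and every $L_i^*\in\Omega$ is within $r/4$ of one of them. The union of these families over all balls $\Omega$ is the refined cover.

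#### 4.2.2. Pruning a cover

Given an $r$-cover, keep the members $L$ with

$$\mu\big(\operatorname{dist}(x,L)\le2r/\sqrt d\big)\ge1/(4K).$$

A member within $r$ of some $L_i^*$ is kept, by (10) and Markov's inequality. If $L$ is farther than $160Kr$ from every $L_i^*$, the inliers contribute less than $1/(8K)$ by Lemma 4.1, so $L$ is removed. Among the survivors, choose a maximal family with mutual distances greater than $320Kr$. It is a $321Kr$-cover with at most $K$ members.

Thus $\lceil\log_4(642K)\rceil$ refinements followed by one pruning halve the radius of a cover with at most $K$ members. The intermediate lists have length at most $e^{C\log^2(2K)}$. Any single subspace is a $\sqrt d$-cover. After $O(\log(KD/\Delta))$ rounds we reach the radius

$$\epsilon=\frac{c_3\Delta}{K\sqrt d}.$$

By separation, the list then consists of one approximation to each $L_i^*$. The size so far is at most $D^{CK^2}\log(2/\Delta)$. For distributions outside the model, we truncate the lists to keep this bound.

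#### 4.2.3. Exact recovery

Let $\hat L$ be the approximation to $L_i^*$, and put $A=\{x:\operatorname{dist}(x,\hat L)\le\epsilon\}$. Then $\mu_i(A)=1$, while Lemma 4.1 gives $\mu_j(A)\le20c_3/K$ for the other inlier components. The conditional distribution on $A$ is therefore

$$\mu_A=(1-\beta)\mu_i+\beta\mu',\qquad\beta\le42c_3.$$

We can minimize under $\mu_A$ by multiplying each loss by $1_A$.

First minimize $\frac12\mu_A((1-x^TZx)_+^2)+(4/d)\operatorname{tr}Z$ over positive semidefinite matrices $Z$. Put $w(x)=(1-x^TZx)_+$ at a minimizer. The optimality conditions give

$$\mu_A(w\,xx^T)\preceq\frac4dI,\qquad\frac4d\operatorname{tr}Z=\mu_A(w(1-w))\le\mu_i(1-w)+\beta. \tag{13}$$

Since $\mu_i(1-w)\le\mu_i(x^TZx)\le(2/d)\operatorname{tr}Z$, we obtain $\mu_i(1-w)\le\beta$.

Next, for each vector $e$ of an orthonormal basis of $\hat L^\perp$, minimize $\mu_A(w\,|\langle e-v,x\rangle|)$ over $v\in\hat L$. There is a unique $v^*\in\hat L$ with $e-v^*\perp L_i^*$. For $u\in\hat L$ we have $|P_{L_i^*}u|\ge|u|/2$. By Lemma 4.1, $|\langle u,x\rangle|\ge|u|/(40\sqrt d)$ with $\mu_i$-probability at least $1/2$. Using also (13) and the Cauchy–Schwarz inequality, replacing $v^*$ by $v^*+u$ increases the energy by at least

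$$(1-\beta)\mu_i(w|\langle u,x\rangle|)-\beta\mu'(w|\langle u,x\rangle|)\ge\Big(\frac{(1-\beta)(1/2-\beta)}{40}-2\sqrt\beta\Big)\frac{|u|}{\sqrt d}.$$

This is positive for $u\ne0$ when $c_3$ is small. So $v^*$ is the unique minimizer, and $L_i^*$ is the orthogonal complement of the vectors $e-v^*$. These steps have total size $O(KD^2)$. This proves (b). $\square$

## 5. Proof of Theorem 1.4

### 5.1. The upper bound

Fix a unit vector $x_0$. Minimize $\mu(|\varphi|)$ over the forms $\varphi$ of degree $K$ with $\varphi(x_0)=1$. This $l_1$ version of GPCA has size $N-1$. If $\mu$ is nondegenerate, a form has zero energy exactly when it vanishes on all $K$ hyperplanes. When none of them contains $x_0$, the unique minimizer is the normalized product of their linear forms, and it determines them.

### 5.2. The lower bound

We use the interpolation nodes of Chung and Yao [20]. Choose $d+K$ independent uniform hyperplanes $\{\ell_a=0\}$. Almost surely they are in general position, and no $K$ of them form an exceptional choice for the procedure. For each $K$-subset $T\subseteq\{1,\dots,d+K\}$, let $x_T$ be a unit vector on the $d$ hyperplanes outside $T$. There are $N$ such nodes, and $\prod_{a\in T}\ell_a$ vanishes at all of them except $x_T$.

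Each hyperplane contains $\binom{d+K-1}{K}$ nodes, which is the dimension of its space of forms of degree $K$. The products above show that evaluation at these nodes is surjective, and hence injective. A distribution whose support is exactly the set of nodes other than $x_T$ is therefore nondegenerate on the hyperplanes of $T$. To obtain its components, split the mass of each node equally among the hyperplanes of $T$ that contain it.

Suppose that the procedure has size $m\le N/2-1$. Apply Lemma 3.1 to the uniform distribution on the nodes. The probability vectors $(q_T)$ with $\sum_Tq_T\psi(x_T)=0$ form a polytope that contains a strictly positive vector. It has dimension at least $N-1-m$, and so at least $N-m$ facets.

Assign to each facet the set of coordinates that vanish on it. These sets are nonempty and pairwise disjoint, so at least $2(N-m)-N\ge2$ of them are singletons. Relative interior points of two such facets are nondegenerate distributions on two different collections of hyperplanes. They share a run, which contradicts recovery. Hence $m\ge(N-1)/2$. $\square$

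## 6. Discussion

### 6.1. Implications for local minima and heuristics

Theorem 1.2 applies to $C^2$ smoothings of (1), with any overparametrization and any rule for reading off the subspaces. With fewer than $c\sqrt B$ parameters, there is a second-order stationary point that gives the wrong answer. Lemma 3.1 preserves the Hessian. This point is therefore a strict local minimum whenever the chosen solution under $\sigma$ has a positive definite Hessian.

The theorem also applies to iterative heuristics together with their initialization and restarts. In expectation, they need $B/\operatorname{poly}(K,D)$ iterations in total.

### 6.2. Limitations

The lower bounds are unconditional, but they do not cover all algorithms. Random sampling consensus and programs with variables for each data point use individual samples, and are not procedures in our sense. Matching moments alone does not imply hardness for all algorithms [21].

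Theorem 1.3(b) counts parameters. We do not bound the time needed to optimize over the moment set in (12).

### 6.3. Open directions

A factor $\log^2K$ separates the exponents in Theorem 1.3. It would be interesting to find the exponent for every outlier fraction between $e^{-K}$ and $c/K$. It is also open whether Theorem 1.1 holds for $K$ independent uniform hyperplanes in place of orthogonal ones.

## Appendix: Supplementary details

### A.1. Proof of Lemma 2.1

Norms here are taken on the cube. Bonami's inequality [22, Chapter 9] states that $\|\Psi\|_q\le(q-1)^{a/2}\|\Psi\|_2$ for $q\ge2$ and $\deg\Psi\le a$. It extends to complex $\Psi$ by Minkowski's inequality. With Hölder's inequality it gives $\|\Phi\|_2\le3^r\|\Phi\|_1$, and then $\|\Phi\|_{q/(q-1)}\le9^{r/q}\|\Phi\|_1$.

Let $\Phi_a$ be the homogeneous part of degree $a$, where $1\le a\le r$. Taking $q=2r/a$, we obtain

$$\|\Phi_a\|_2\le(q-1)^{a/2}\|\Phi\|_{q/(q-1)}\le(18r/a)^{a/2}\|\Phi\|_1.$$

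By the Cauchy–Schwarz inequality and $a^a\ge a!$,

$$|\Phi_a(z,\dots,z)|\le|z|^a\binom na^{1/2}\|\Phi_a\|_2\le\frac{(|z|\sqrt{18rn})^a}{a!}\|\Phi\|_1.$$

The constant term is at most $\|\Phi\|_1$ in modulus. Summing over $a$ proves the lemma. $\square$

### A.2. Proof of Lemma 2.2

Let $U_\tau g(y)=\mathbb E\,g(\tau y+\sqrt{1-\tau^2}\,y')$, where $y'\sim\gamma$. For $|\tau|\le1$, this operator is positive, self-adjoint and contractive on $L^1(\gamma)$. It multiplies Hermite polynomials of degree $a$ by $\tau^a$. Thus $U_\tau\varphi$ extends to a polynomial of degree at most $t$ in $\tau$.

Fix $\tau=\sqrt{1-\ell^2}$ and put $\tilde\varphi=U_{1/\tau}\varphi$. A real polynomial of degree at most $t$ that is bounded by one on $[-1,1]$ is bounded by $(u+\sqrt{u^2-1})^t$ at $u\ge1$. By duality,

$$\|\tilde\varphi\|_1\le\Big(\frac{1+\ell}{1-\ell}\Big)^{t/2}\|\varphi\|_1\le e^{2t\ell}\|\varphi\|_1.$$

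Since $|\varphi|\le U_\tau|\tilde\varphi|$, the left side in the lemma is at most $\gamma(|\tilde\varphi|\prod_j(1+2U_\tau w(y_j)))$. The Cauchy–Schwarz inequality gives $U_\tau w\le\ell^{-1/2}\|w\|_{L^2(dy)}$ everywhere, which completes the proof. $\square$

### A.3. Proof of Lemma 4.1

The identity is immediate, and Jensen's inequality gives $\mathbb EY^{2n}\le\mathbb E(dx_1^2)^n\le(2n-1)!!$. Write $x=g/|g|$ with $g$ standard Gaussian. For $\lambda=1/(2u^2)$,

$$\mathbb P\Big(\sum_aw_ag_a^2\le u^2\Big)\le e^{\lambda u^2}\prod_a(1+2\lambda w_a)^{-1/2}\le e^{1/2}(1+2\lambda)^{-1/2}\le\sqrt e\,u.$$

The event $|g|^2\le2d$ is independent of $Y$ and has probability at least $1/2$. Taking $u=\sqrt2s$ gives $\mathbb P(Y\le s)\le2\sqrt{2e}\,s\le5s$. $\square$

### A.4. Recovery by $l_1$ minimization

We follow [1, Proposition 2.1]. Given $L_1,\dots,L_K$, let $r=\max_i\min_j\rho(L_i^*,L_j)$, and suppose that $r>0$. Take an index $i$ attaining the maximum. By (10) and a union bound, the distance to $\bigcup_jL_j$ is at least $r/(20K\sqrt d)$ with $\mu_i$-probability at least $1/2$. The inliers thus contribute at least $r/(80K^2\sqrt d)$ to (1).

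If $r<\Delta/2$, the two collections are matched bijectively within distance $r$, so the contribution of the outliers decreases by at most $\alpha_0r$. Otherwise it decreases by at most $\alpha_0\le2\alpha_0r/\Delta$. The underlying subspaces are therefore the unique minimizer when $\alpha_0<\Delta/(160K^2\sqrt d)$.

## References

[1] G. Lerman and T. Zhang. Robust recovery of multiple subspaces by geometric $l_p$ minimization. *Ann. Statist.* 39 (2011), 2686–2715.

[2] R. Vidal, Y. Ma and S. Sastry. Generalized principal component analysis (GPCA). *IEEE Trans. Pattern Anal. Mach. Intell.* 27 (2005).

[3] T. Zhang and G. Lerman. A novel M-estimator for robust PCA. *J. Mach. Learn. Res.* 15 (2014).

[4] G. Lerman and T. Zhang. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782.

[5] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.* 40 (2012).

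[6] I. Diakonikolas and D. M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. arXiv:2012.07774.

[7] P. Anderson, M. Bafna, R.-D. Buhai, P. K. Kothari and D. Steurer. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.

[8] A. Bakshi and P. K. Kothari. List-decodable subspace recovery: dimension independent error in polynomial time. arXiv:2002.05139.

[9] P. Raghavendra and M. Yau. List decodable subspace recovery. arXiv:2002.03004.

[10] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. arXiv:1211.1041.

[11] I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. arXiv:1611.03473.

[12] I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas and A. Stewart. Statistical query lower bounds for list-decodable linear regression. arXiv:2106.09689.

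[13] V. Feldman, C. Guzmán and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. arXiv:1512.09170.

[14] H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *J. Mach. Learn. Res.* 17 (2016).

[15] J. Finocchiaro, R. Frongillo and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.

[16] A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields* 178 (2020).

[17] S. Karmalkar, A. Klivans and P. K. Kothari. List-decodable linear regression. *NeurIPS* (2019).

[18] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS* (2016).

[19] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36 (1965), 423–439.

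[20] K. C. Chung and T. H. Yao. On lattices admitting unique Lagrange interpolations. *SIAM J. Numer. Anal.* 14 (1977), 735–743.

[21] H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

[22] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
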